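\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{A short proof of robust stability of continuous-time moving horizon estimation under exponential detectability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the discounted least squares moving horizon estimation (MHE) scheme of Schiller and M\"uller for nonlinear continuous-time systems with irregular sampling. Their main theorem establishes robust global exponential stability at the sampling times, provided that the system is exponentially detectable, the cost is matched to the detectability estimate, and the horizon is long enough relative to the largest sampling gap. Its proof keeps track of how the estimation windows overlap. We show that the overlap can be ignored: after an exponential rescaling, every window may be extended back to the initial time, and the resulting overcount is a geometric series. This gives a short, self-contained proof under the same assumptions and with the same decay rate, and it lowers the disturbance gain from $8$ to $16/3$.
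\end{abstract}

\section{Introduction}

Feedback control and monitoring rely on state information that sensors usually deliver only in part and corrupted by noise. Moving horizon estimation (MHE) supplies this information by repeatedly fitting a model trajectory to a window of recent data. Each fit is anchored to an earlier estimate, so errors are handed on from one window to another. A stability analysis has to show that they fade in the process.

Early guarantees were based on observability, both in continuous time~\cite{MM95} and in discrete time~\cite{RRM03}. Later work used incremental input/output-to-state stability as a notion of detectability, see, e.g.,~\cite{M17}, and Kn\"ufer and M\"uller~\cite{KM18,KM23} combined it with time-discounted objectives. A particularly direct discrete-time analysis is due to Schiller, Muntwiler, K\"ohler, Zeilinger, and M\"uller~\cite{SMKZM23}. They bound the error at the end of a window by the error at its beginning, and iterate this bound over adjacent windows. Further discrete-time developments include event-triggered schemes~\cite{KLM25} and a max-type Lyapunov function with a one-step decrease~\cite{SBM26}.

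Schiller and M\"uller~\cite{SM} carried the approach of~\cite{SMKZM23} over to continuous time and irregular sampling, using the incremental integral input/output-to-state stability (i-iIOSS) property from~\cite{SM23a}. Here a new difficulty appears. A window need not begin at a sampling time, so its prior comes from the interior of an earlier window, and the two windows overlap. The proof of their main result~\cite[Th.~1]{SM}, which is the only one we are aware of, therefore cuts each window into three pieces. It then carries different gains on different pieces through an induction, converts between two decay rates in every step, and treats the initial window in a separate computation.

In this paper, we prove that theorem under the same assumptions (exponential detectability, a matching cost, and a sufficiently long horizon) without any of these steps. Once the error is divided by the discount factor, going back by one window merely multiplies it by a constant $c\geq4$. The $j$th window in the backward chain thus enters with weight $c^j$, and a sum of such weights is at most $4/3$ times its largest term. Hence, we can afford to charge each window with \emph{all} disturbances that precede its end, and it no longer matters which windows overlap. The resulting disturbance gain is $16/3$ instead of $8$.

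Two ingredients are not ours. The bound on a single window is that of~\cite[Prop.~1, Th.~1]{SMKZM23} and~\cite[Prop.~2]{SM}; we prove it in full. The backward chain of sampling times is taken from~\cite{SM}. Moreover, the rescaling is the usual integrating factor from Gr\"onwall-type arguments. Our contribution is the geometric series estimate that replaces the analysis of the overlap.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:setup} recalls the estimator, and Section~\ref{sec:stab} contains the stability theorem and its proof. References to numbered items in~\cite{SM,SMKZM23} follow the arXiv versions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|v|$ for the Euclidean norm and $|v|_A^2:=v^\top Av$ for a symmetric matrix $A\succ0$, whose extreme eigenvalues are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. For $A,B\succ0$, the largest generalized eigenvalue $\lambda_{\max}(A,B)$ is the least constant such that $|v|_A^2\leq\lambda_{\max}(A,B)|v|_B^2$ for all $v$. The class $\mathcal{K}_\infty$ consists of the increasing bijections of $[0,\infty)$. For a subset $\mathcal{S}$ of a Euclidean space, $\mathcal{M}_{\mathcal{S}}$ is the set of measurable, locally essentially bounded functions $[0,\infty)\to\mathcal{S}$.

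\subsection{Problem Setup}

The setting is that of~\cite{SM}. The system is
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),w(t)),
\end{equation}
with state $x(t)\in\mathcal{X}\subseteq\mathbb{R}^n$, output $y(t)\in\mathcal{Y}\subseteq\mathbb{R}^p$, known input $u\in\mathcal{M}_{\mathcal{U}}$, and unknown disturbance $w\in\mathcal{M}_{\mathcal{W}}$, where $\mathcal{U}\subseteq\mathbb{R}^m$ and $\mathcal{W}\subseteq\mathbb{R}^q$. The maps $f,h$ are continuous and the sets $\mathcal{X},\mathcal{W}$ are closed. Every initial state $x(0)=\chi\in\mathcal{X}$ and every pair $(u,w)$ is assumed to generate a unique solution in $\mathcal{X}$ on $[0,\infty)$. We call $(x,w,y)$ a \emph{trajectory} with input $u$.

An estimator starts from a guess $\hat x(0)=\hat\chi\in\mathcal{X}$ and returns an estimate $\hat x(t_i)$ at each time $t_i$ in a set $\mathcal{T}\subset[0,\infty)$ of sampling times. The estimation error is $e:=x-\hat x$.

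\begin{definition}[RGES, {\cite[Def.~2]{SM}}]\label{def:RGES}
The estimator is robustly globally exponentially stable (RGES) if
\[
\beta(|e(t_i)|)\leq\beta_x(|\chi-\hat\chi|)\,\eta^{t_i}+\int_0^{t_i}\eta^{t_i-\tau}\beta_w(|w(\tau)|)\,d\tau
\]
for all $t_i\in\mathcal{T}$ and all $\chi,\hat\chi,u,w$. Here, $\eta\in[0,1)$ and $\beta,\beta_x,\beta_w\in\mathcal{K}_\infty$ are fixed, with $\beta(a)\geq C_1a^r$ and $\beta_x(a)\leq C_2a^r$ for some $C_1,C_2,r>0$ and all $a\geq0$.
\end{definition}

\section{Moving horizon estimation}

\subsection{Setup}\label{sec:setup}

The scheme is built on a quadratically bounded i-iIOSS Lyapunov function.

\begin{assumption}[Exponential detectability, {\cite[Ass.~1]{SM}}]\label{ass:det}
There are a continuous function $U:\mathcal{X}\times\mathcal{X}\to[0,\infty)$, matrices $P_1,P_2,Q,R\succ0$, and $\lambda\in[0,1)$ such that
\begin{subequations}\label{eq:det}
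\begin{gather}
|\chi_1-\chi_2|_{P_1}^2\leq U(\chi_1,\chi_2)\leq|\chi_1-\chi_2|_{P_2}^2,\label{eq:det_a}\\
U(x_1(t),x_2(t))\leq\lambda^tU(x_1(0),x_2(0))+\int_0^t\lambda^{t-\tau}\big(|w_1(\tau)-w_2(\tau)|_Q^2+|y_1(\tau)-y_2(\tau)|_R^2\big)d\tau\label{eq:det_b}
\end{gather}
\end{subequations}
for all $\chi_1,\chi_2\in\mathcal{X}$, all $t\geq0$, and all trajectories $(x_1,w_1,y_1)$, $(x_2,w_2,y_2)$ with a common input.
\end{assumption}

We disregard the case where $\mathcal{X}$ is a single point, since then $e\equiv0$ and the error bounds below are trivial. Applying~\eqref{eq:det_a} to two distinct points then shows that
\begin{equation}\label{eq:c}
c:=4\lambda_{\max}(P_2,P_1)\geq4.
\end{equation}

As in~\cite{SM}, each $t\geq0$ has a next sampling time $k(t):=\min\{t_i\in\mathcal{T}:t_i\geq t\}$, and the horizon length $T$ exceeds the longest wait for it:
\begin{equation}\label{eq:Delta}
\bar\delta:=\sup_{t\geq0}\,(k(t)-t),\qquad \Delta:=T-\bar\delta>0.
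\end{equation}
The window associated with $t_i\in\mathcal{T}$ is $[s,t_i]$, where $s=s(t_i):=\max\{t_i-T,0\}$. At time $t_i$, the estimator minimizes
\begin{equation}\label{eq:J}
J_{t_i}(\bar z):=2\lambda^{t_i-s}|\bar x(s)-\hat x(s)|_{P_2}^2+\int_s^{t_i}\lambda^{t_i-\tau}\big(2|\bar w(\tau)|_Q^2+|y(\tau)-\bar y(\tau)|_R^2\big)d\tau
\end{equation}
over all trajectories $\bar z=(\bar x,\bar w,\bar y)$ of~\eqref{eq:sys} on $[s,t_i]$ with input $u$ and values in $\mathcal{X}\times\mathcal{W}\times\mathcal{Y}$. The scheme presupposes that a minimizer exists; let $z^*_{t_i}=(x^*_{t_i},w^*_{t_i},y^*_{t_i})$ be any one. The estimate is
\begin{equation}\label{eq:xhat}
\hat x(0):=\hat\chi,\qquad \hat x(t):=x^*_{k(t)}(t),\quad t>0.
\end{equation}
This is the estimator of~\cite[Sec.~3.1]{SM}, written in absolute time. By~\eqref{eq:Delta}, each $t>0$ lies in the window of $k(t)$, and
\begin{equation}\label{eq:back}
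k(s(t_i))\leq s(t_i)+\bar\delta=t_i-\Delta\qquad\text{whenever } s(t_i)>0.
\end{equation}
In particular, the prior $\hat x(s)$ in~\eqref{eq:J} is available when it is needed.

\subsection{Robust stability analysis}\label{sec:stab}

We impose the horizon condition of~\cite[Eq.~(16)]{SM}, namely
\begin{equation}\label{eq:horizon}
c\lambda^{\Delta}=\rho^{\Delta}\qquad\text{for some }\rho\in(0,1).
\end{equation}
It forces $\lambda>0$, and for $\lambda>0$ it holds if and only if $T>\bar\delta+\ln c/\ln(1/\lambda)$. We measure the error and the disturbance by the rescaled quantities
\[
V(t):=\lambda^{-t}|e(t)|_{P_1}^2,\qquad g(t):=\lambda^{-t}|w(t)|_Q^2.
\]
In these terms, the known bound on a single window reads as follows.

\begin{proposition}\label{prop:window}
Let Assumption~\ref{ass:det} hold with $\lambda>0$, and let $T>\bar\delta$. For every $t>0$ and $s=s(k(t))$, the estimator~\eqref{eq:xhat} satisfies
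\begin{equation}\label{eq:window}
V(t)\leq4\lambda^{-s}|e(s)|_{P_2}^2+4\int_s^{k(t)}g(\tau)\,d\tau.
\end{equation}
The first term on the right-hand side is at most $cV(s)$.
\end{proposition}

The short proof is given in Appendix~\ref{sec:app}. We can now prove~\cite[Th.~1]{SM}, with $16/3$ in place of the factor $8$ stated there.

\begin{theorem}[RGES of MHE]\label{thm:main}
Let Assumption~\ref{ass:det} hold, and let $T>\bar\delta$ satisfy~\eqref{eq:horizon}. Then, for all $t_i\in\mathcal{T}$, $\chi,\hat\chi\in\mathcal{X}$, $u\in\mathcal{M}_{\mathcal{U}}$, and $w\in\mathcal{M}_{\mathcal{W}}$, the estimator~\eqref{eq:xhat} satisfies
\begin{equation}\label{eq:main}
|x(t_i)-\hat x(t_i)|_{P_1}^2\leq4\rho^{t_i}|\chi-\hat\chi|_{P_2}^2+\frac{16}{3}\int_0^{t_i}\rho^{t_i-\tau}|w(\tau)|_Q^2\,d\tau.
\end{equation}
In particular, it is RGES.
\end{theorem}

\begin{proof}
For $t_i=0$, use~\eqref{eq:det_a}. For $t_i>0$, put $k_0:=t_i$, $s_j:=s(k_j)$, and $k_{j+1}:=k(s_j)$ as long as $s_j>0$. By~\eqref{eq:back}, we have $0<k_j\leq t_i-j\Delta$, so this chain ends with $s_N=0$ for some $N\leq t_i/\Delta$. Applying Proposition~\ref{prop:window} at the times $t_i,s_0,\dots,s_{N-1}$ in turn gives
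\begin{equation}\label{eq:unroll}
V(t_i)\leq4c^N|e(0)|_{P_2}^2+4\sum_{j=0}^Nc^j\int_{s_j}^{k_j}g(\tau)\,d\tau.
\end{equation}
Enlarge the $j$th interval of integration to $[0,t_i-j\Delta]$. The sum in~\eqref{eq:unroll} then becomes an integral of $g$ over $[0,t_i]$, in which $g(\tau)$ has weight at most
\begin{equation}\label{eq:geom}
\sum_{0\leq j\leq(t_i-\tau)/\Delta}c^j\;\leq\;c^{(t_i-\tau)/\Delta}\big(1+c^{-1}+c^{-2}+\cdots\big)\;\leq\;\tfrac43\,c^{(t_i-\tau)/\Delta},
\end{equation}
since $c\geq4$. Together with $c^N\leq c^{t_i/\Delta}$, this yields
\[
V(t_i)\leq4c^{t_i/\Delta}|e(0)|_{P_2}^2+\frac{16}{3}\int_0^{t_i}c^{(t_i-\tau)/\Delta}g(\tau)\,d\tau.
\]
Multiplying by $\lambda^{t_i}$ and using $\lambda c^{1/\Delta}=\rho$ proves~\eqref{eq:main}. Definition~\ref{def:RGES} is met with $\eta=\rho$, $\beta(a)=\lambda_{\min}(P_1)a^2$, $\beta_x(a)=4\lambda_{\max}(P_2)a^2$, and $\beta_w(a)=\frac{16}{3}\lambda_{\max}(Q)a^2$.
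\end{proof}

The following remarks keep the assumptions of Theorem~\ref{thm:main}, except where a change is stated. They are not needed for its proof.

\begin{remark}[Disturbance gain]\label{rem:gain}
Taking the overlap into account improves the constant only slightly. Since $k_{j+1}$ is the first sampling time not before $s_j$, the earlier sampling time $k_{j+2}$ satisfies $k_{j+2}<s_j$. Thus, each $\tau$ lies in at most two of the windows in~\eqref{eq:unroll}, and their indices are consecutive. The series in~\eqref{eq:geom} can therefore be cut off after two terms, so~\eqref{eq:main} holds with $4(1+1/c)\leq5$ in place of $16/3$. The factor $8$ in~\cite{SM} arises from giving both windows the same weight, although their weights differ by the factor $c$.
\end{remark}

\begin{remark}[Aligned sampling]
Suppose that $s(t_i)\in\mathcal{T}$ whenever $s(t_i)>0$. Then~\eqref{eq:back} holds with $T$ in place of $\Delta$, and the windows in~\eqref{eq:unroll} share only endpoints. We may hence use $T$ in place of $\Delta$ in~\eqref{eq:horizon} and in the proof, and keep just one term in~\eqref{eq:geom}. This gives the gain $4$ and recovers~\cite[Rem.~5]{SM}.
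\end{remark}

\begin{remark}[Varying horizons]\label{rem:vary}
The proof uses the position of the windows only through the inclusion $t\in[s(k(t)),k(t)]$ and the bound $k(s(t_i))\leq t_i-\Delta$ in~\eqref{eq:back}. Both persist if windows are made longer. Consequently, \eqref{eq:main} remains valid for any choice of starting points with $0\leq s(t_i)\leq\max\{t_i-T,0\}$.
\end{remark}

\section{Conclusion}

For exponentially detectable systems and horizons satisfying~\eqref{eq:horizon}, robust stability of the continuous-time MHE scheme of~\cite{SM} follows from the bound on one window and one geometric series. The sampling pattern enters only through the fact that each step along the chain of priors goes back in time by at least $T-\bar\delta$. The argument retains the horizon condition, the decay rate, and the gain on the initial error of the original theorem, and it gives a smaller disturbance gain.

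\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:window}}\label{sec:app}

\begin{proof}
We follow~\cite{SMKZM23,SM}. Let $t_i=k(t)$. On $[s,t_i]$, let $z=(x,w,y)$ be the true trajectory and $z^*=(x^*,w^*,y^*)$ the chosen minimizer, so that $\hat x(t)=x^*(t)$. Since~\eqref{eq:sys} is time-invariant, we can apply~\eqref{eq:det} to $z$ and $z^*$ on $[s,t]$. Dividing by $\lambda^t$ and extending the integral to $t_i$ gives the first line of
\begin{align*}
V(t)&\leq\lambda^{-s}|x(s)-x^*(s)|_{P_2}^2+\int_s^{t_i}\lambda^{-\tau}\big(|w(\tau)-w^*(\tau)|_Q^2+|y(\tau)-y^*(\tau)|_R^2\big)d\tau\\
&\leq\lambda^{-t_i}\big(J_{t_i}(z)+J_{t_i}(z^*)\big)\\
&\leq2\lambda^{-t_i}J_{t_i}(z)=4\lambda^{-s}|e(s)|_{P_2}^2+4\int_s^{t_i}g(\tau)\,d\tau.
\end{align*}
The second line uses $|a-b|_A^2\leq2|a|_A^2+2|b|_A^2$, once with $(a,b)=(x(s)-\hat x(s),\,x^*(s)-\hat x(s))$ and once with $(a,b)=(w(\tau),w^*(\tau))$. The third holds because $z$ is feasible, $z^*$ is optimal, and the output term in $J_{t_i}(z)$ vanishes. Finally, $4|e(s)|_{P_2}^2\leq c|e(s)|_{P_1}^2$ by the definition of $c$.
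\end{proof}

\begin{thebibliography}{10}

\bibitem{KM18}
S.~Kn\"ufer and M.~A. M\"uller.
Robust global exponential stability for moving horizon estimation.
In \emph{Proc. IEEE Conf. Decis. Control}, 2018.

\bibitem{KM23}
S.~Kn\"ufer and M.~A. M\"uller.
Nonlinear full information and moving horizon estimation: Robust global asymptotic stability.
\emph{Automatica}, 150:110603, 2023.

\bibitem{KLM25}
I.~Krauss, V.~G. Lopez, and M.~A. M\"uller.
Robust stability of event-triggered nonlinear moving horizon estimation.
arXiv:2510.04814, 2025.

\bibitem{MM95}
H.~Michalska and D.~Q. Mayne.
Moving horizon observers and observer-based control.
\emph{IEEE Trans. Autom. Control}, 40:995--1006, 1995.

\bibitem{M17}
M.~A. M\"uller.
Nonlinear moving horizon estimation in the presence of bounded disturbances.
\emph{Automatica}, 79:306--314, 2017.

\bibitem{RRM03}
C.~V. Rao, J.~B. Rawlings, and D.~Q. Mayne.
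Constrained state estimation for nonlinear discrete-time systems: Stability and moving horizon approximations.
\emph{IEEE Trans. Autom. Control}, 48:246--258, 2003.

\bibitem{SBM26}
J.~D. Schiller, P.~Buscherm\"ohle, and M.~A. M\"uller.
A unified framework for the theoretical analysis of output-feedback MPC.
arXiv:2612.19720, 2026.

\bibitem{SM23a}
J.~D. Schiller and M.~A. M\"uller.
On an integral variant of incremental input/output-to-state stability and its use as a notion of nonlinear detectability.
arXiv:2305.05442, 2023.

\bibitem{SM}
J.~D. Schiller and M.~A. M\"uller.
Robust stability of moving horizon estimation for continuous-time systems.
\emph{at -- Automatisierungstechnik}, doi:10.1515/auto-2023-0087. arXiv:2305.06614, 2023.

\bibitem{SMKZM23}
J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller.
A Lyapunov function for robust stability of moving horizon estimation.
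\emph{IEEE Trans. Autom. Control}, 68:7466--7481, 2023. arXiv:2202.12744.

\end{thebibliography}

\end{document}
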